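\documentclass[twocolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ca}{C^{\mathrm{app}}}

\begin{document}

\title{A Short Proof of Long-Range Correlations in Dilated Recurrent Neural Network Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dilated connections help recurrent neural network (RNN) wave functions to describe correlations between distant spins. For a linearized model, Ayub, Aboussalah and Hibat-Allah proved that dilation gives the first-order two-point correlator a power-law lower bound, whereas a weakly coupled vanilla RNN has exponential decay. Their proof analyzes the shortest path through the network at every lag. Here we replace that analysis by an averaging argument. Each layer supplies one coupling of fixed strength, so in a deep network each correlation is at least an average of earlier ones. Induction gives a constant lower bound, which implies the power-law bound with any exponent. Two short supplements recover the explicit prefactor of the original proof and extend the lower bounds to the exact correlator. At fixed parameters, the linearized model with nonnegative couplings turns out to have long-range order.
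\end{abstract}

\maketitle

\section{Introduction}

Neural Quantum States encode a many-body wave function in the weights of a neural network~\cite{Carleo}. Those built from a recurrent neural network (RNN) generate the spins one at a time and can be sampled exactly~\cite{RNNWF}. Their weak point is dependence between distant sites. Mutual information decays exponentially in linear RNNs~\cite{Shen}, long-range conditional correlations hinder variational training~\cite{Yang}, and recent experiments find a finite learning horizon that skip connections enlarge~\cite{Qian}.

Chang \emph{et al.}~\cite{Chang} introduced dilated RNNs and showed that their mean shortest-path length grows logarithmically with distance. Ayub, Aboussalah and Hibat-Allah~\cite{AAH} turned this geometry into a theorem: in a linearized dilated RNN with nonnegative couplings, the first-order connected correlator is $\Omega(n^{-\alpha})$. They write the memory kernel as a sum over paths, identify the shortest length with a digit sum, convert a logarithmic bound on that sum into a power law, and transfer the result to the correlator through a generating function. We know of no other proof.

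In this work, we prove the theorem without these four steps. We estimate the kernel only at lag one and at one further lag per layer. At those lags it does not decay at all, so with enough layers the total feedback reaches one, and the correlator can never again fall below its earlier minimum. The underlying principle is classical in renewal theory~\cite{Feller}. What we add is the observation that dilation always triggers it.

We first fix the model and then state the results. The Appendix contains complete proofs, which use no result of Ref.~\cite{AAH}. The whole proof of the dilated bound is in Appendix~\ref{app:dilated}.

\section{Methods}

\subsection{Linearized RNN Wave Functions}

We use the model of Ref.~\cite{AAH}. Fix integers $B,N\ge2$ and set $s_l=B^{l-1}$. A network with $L$ layers computes
\begin{align}
\bm h^{(0)}_n&=\bm w\,x_{n-1},\nonumber\\
\bm h^{(l)}_n&=\bm h^{(l-1)}_n+U^{(l)}\bm h^{(l)}_{n-s_l}\quad(1\le l\le L),\label{eq:model}\\
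o_n&=b+\bm u^\top\bm h^{(L)}_n,\nonumber
\end{align}
where $x_n$ and $\bm h_n^{(l)}$ vanish for $n\le0$. Here $\bm u,\bm w\in\mathbb R^{d_h}$, $b\in\mathbb R$, and $U^{(l)}$ is diagonal with entries $\lambda^{(l)}_j\in(0,1)$. The spins $x_1,\dots,x_N$ are drawn from
\[
P(x_n=\pm1\mid x_{<n})=\tfrac12(1\pm\tanh o_n),
\]
and the wave function has modulus $\sqrt{P}$. The \emph{vanilla} RNN has $L=1$. The \emph{dilated} RNN has $L=\lceil\log_BN\rceil$.

Put $c_j=u_jw_j$. For the dilated RNN we assume that there is a mode $j_*$ such that, for all $j$ and $l$,
\begin{equation}
c_j\ge0,\qquad c:=c_{j_*}>0,\qquad\lambda^{(l)}_{j_*}\ge\lambda>0.
\label{eq:sign}
\end{equation}
The proof in Ref.~\cite{AAH} uses one matrix for all layers. In that case we take $\lambda=\lambda_{j_*}$, and Eq.~\eqref{eq:sign} is exactly the sign-alignment hypothesis made there.

\subsection{First-Order Two-Point Correlations}

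Equation~\eqref{eq:model} is linear and shift invariant, so
\begin{equation}
o_n=b+\sum_{m=1}^{n-1}k_m\,x_{n-m}.
\label{eq:kernel}
\end{equation}
To read off the kernel $k_m$, feed in the sequence $(1,0,0,\dots)$ and set $y^{(l)}_{j,m}=u_j(\bm h^{(l)}_{m+1})_j$. These numbers vanish for $m\le0$, and\footnote{The path formula of Ref.~\cite{AAH} assigns to $k_m$ a total recurrent displacement $m$. The recursion gives $m-1$, since $x_{n-1}$ enters at step $n$, and we follow the recursion. With the other convention, our proof of Theorem~\ref{thm:main}(b) holds with the lags $s_l$ in place of $1+s_l$.}
\begin{equation}
\begin{gathered}
y^{(l)}_{j,m}=y^{(l-1)}_{j,m}+\lambda^{(l)}_j\,y^{(l)}_{j,m-s_l},\\
y^{(0)}_{j,m}=c_j\,\delta_{m,1},\qquad k_m=\sum_jy^{(L)}_{j,m}.
\end{gathered}
\label{eq:y}
\end{equation}

The connected correlator is $C_n=\mathrm{Cov}(x_n,x_1)$. It obeys $C_1=\beta:=1-\tanh^2b$ and $C_n=\mathrm{Cov}(\tanh o_n,x_1)$ for $n\ge2$. Replacing $\tanh$ by its tangent line at $b$ defines the \emph{first-order correlator}:
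\begin{equation}
\Ca_1=\beta,\qquad\Ca_n=\beta\sum_{m=1}^{n-1}k_m\,\Ca_{n-m}.
\label{eq:renewal}
\end{equation}
This is the sequence studied in Ref.~\cite{AAH}, where the same recursion is written as
\begin{equation}
\sum_{n\ge1}\Ca_nz^n=\frac{\beta z}{1-\beta K(z)},\quad K(z)=\sum_{m\ge1}k_mz^m.
\label{eq:gf}
\end{equation}

\section{Results}

\subsection{Scaling of the First-Order Correlator}

The following theorem contains both scaling results of Ref.~\cite{AAH}. Part (b) is the main one.

\begin{theorem}\label{thm:main}
{\rm(a)} For the vanilla RNN, $D=1-\beta K$ is rational. If $D$ has no zero in $|z|\le1$, for instance if $|\beta K|<1$ there, then $\Ca_n=O(\rho^n)$ for some $\rho<1$. Whenever $D$ has a unique zero $z_*$ of least modulus, with multiplicity $q$, we have $\Ca_n\sim An^{q-1}z_*^{-n}$ with $A\ne0$.

{\rm(b)} For the dilated RNN under Eq.~\eqref{eq:sign}, there is $\kappa>0$, depending only on $\beta c\lambda$, $\beta$ and $B$, such that
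\[
\Ca_n\ge\kappa\qquad(1\le n\le N).
\]
In particular, $\Ca_n=\Omega(n^{-\alpha})$ uniformly in $N$ for every $\alpha\ge0$, including the exponent $-(B-1)\log_B\lambda$ of Ref.~\cite{AAH}.
\end{theorem}

The idea behind (b) is that a signal can climb to layer $l$, jump once, and climb on to the output. This costs one factor of $\lambda$ whichever layer is used. The recursion~\eqref{eq:renewal} therefore has $L$ coefficients of size at least $\beta c\lambda$, and a fixed number of them already add up to one or more.

Part (b) holds for every $c>0$, but $\kappa$ is very small when $c$ is small. If $c$ is allowed to shrink with $N$, one wants the prefactor linear in $c$ that can be extracted from the proof in Ref.~\cite{AAH}. It follows from a separate induction over the layers.

\begin{proposition}\label{prop:prefactor}
In the setting of Theorem~\ref{thm:main}(b), let $\alpha=-(B-1)\log_B\lambda$. For $2\le n\le N$,
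\[
\Ca_n\ge\beta^2k_{n-1}\ge\beta^2c\,\lambda^{B-1}(n-1)^{-\alpha}.
\]
\end{proposition}

\subsection{The Exact Correlator}

The linearization of $\tanh$ is motivated by the smallness of the total coupling $\varepsilon=k_1+\dots+k_{N-1}$. Since each layer contributes to the kernel a term of size at least $c\lambda$, this sum diverges as $N\to\infty$ at fixed parameters. The absence of decay is nevertheless a property of the model itself, and survives when the approximation is removed.

\begin{proposition}\label{prop:exact}
In the setting of Theorem~\ref{thm:main}(b), there is $\kappa'>0$, depending only on $b,c,\lambda,B$, such that for $2\le n\le N$,
\[
C_n\ge\kappa'\qquad\text{and}\qquad C_n\ge\frac{\beta\,k_{n-1}}{\cosh^2(|b|+\varepsilon)}.
\]
\end{proposition}

The first inequality expresses long-range order at fixed parameters. The second carries the explicit power law of Proposition~\ref{prop:prefactor} over to the exact correlator whenever $\varepsilon$ stays bounded. Neither proposition is needed for Theorem~\ref{thm:main}.

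\section{Conclusions}

The power-law lower bound for linearized dilated RNNs follows from one jump per layer and the fact that an average is at least its smallest term. The arithmetic of the dilations plays no role. The same proof works for any strictly increasing dilations, provided that the depth tends to infinity with $N$.

The proof also shows how the bound should be read. With fixed nonnegative couplings, neither the first-order nor the exact correlator tends to zero, so $\alpha$ is not a critical exponent. This does not bear on the numerical results of Ref.~\cite{AAH}, which concern trained nonlinear networks. A two-sided power law would need further ingredients, such as couplings of both signs or recurrent weights that decrease with the layer.

\appendix

\section{Bounds on the two-point correlations of Vanilla and Dilated RNNs}

\subsection{Vanilla RNNs}

This part is standard. As in Ref.~\cite{AAH}, we locate the poles of Eq.~\eqref{eq:gf}. Partial fractions then finish the argument.

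\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $L=1$, Eq.~\eqref{eq:y} gives $k_m=\sum_jc_j\lambda_j^{m-1}$, so $K(z)=\sum_jc_jz/(1-\lambda_jz)$ is rational. Since $D(0)=1$, the poles of $\beta z/D(z)$ are the zeros $\zeta$ of $D$, with the same multiplicities $q_\zeta$. Expand in partial fractions. The coefficient of $z^n$ in $(1-z/\zeta)^{-i}$ is $\binom{n+i-1}{i-1}\zeta^{-n}$, so for all large $n$,
\[
\Ca_n=\sum_\zeta p_\zeta(n)\,\zeta^{-n},
\]
where $p_\zeta$ is a nonzero polynomial of degree $q_\zeta-1$. Both claims can be read from this finite sum.
\end{proof}

\subsection{Dilated RNNs}
\label{app:dilated}

From now on we write $y^{(l)}_m$ for $y^{(l)}_{j_*,m}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Every term in Eq.~\eqref{eq:y} is nonnegative, so $k_m\ge y^{(l)}_m\ge0$ for all $l\le L$. The same equation gives $y^{(l)}_1=c$, and then $y^{(l)}_{1+s_l}\ge\lambda c$. Hence
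\[
k_1\ge c,\qquad k_{1+s_l}\ge\lambda c\quad(1\le l\le L).
\]
Let $R=\lceil1/(\beta c\lambda)\rceil$, so that $\beta k_m\ge1/R$ at each of these lags, and let $\kappa=\beta R^{-B^R}$. All terms in Eq.~\eqref{eq:renewal} are nonnegative, so we may discard any of them.

For $n\le B^R$, keeping only the lag $1$ at each step gives $\Ca_n\ge\beta R^{1-n}\ge\kappa$.

For $B^R<n\le N$, we have $R<L$ and $1+s_R<n$. Keeping the lags $1+s_1,\dots,1+s_R$ gives
\[
\Ca_n\ge\frac1R\sum_{l=1}^{R}\Ca_{n-1-s_l}\ge\kappa
\]
by induction on $n$.
\end{proof}

\subsection{Auxiliary Lemmas}

This subsection serves only the two propositions, and we keep their hypotheses. The first estimate below is the kernel bound of Ref.~\cite{AAH}, and its proof is their base-$B$ path recast as an induction.

\begin{lemma}[Size of the kernel]\label{lem:kernel}
Let $S_m=k_1+\dots+k_m$, $\alpha=-(B-1)\log_B\lambda$ and $\gamma=\log_B(1+\lambda)$. For $1\le m<N$,
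\[
k_m\ge c\,\lambda^{B-1}m^{-\alpha},\qquad S_m\ge\tfrac12c\,m^{\gamma}.
\]
\end{lemma}

\begin{proof}
Equation~\eqref{eq:y} gives $y^{(l)}_{i+ts_l}\ge\lambda^ty^{(l-1)}_i$. For $1\le i\le s_l$ and $0\le t<B$, the index $i+ts_l$ runs once through $1,\dots,B^l$. Starting from $y^{(0)}_1=c$, induction on $l\le L$ therefore yields
\[
\min_{1\le i\le B^l}y^{(l)}_i\ge c\,\lambda^{(B-1)l},\qquad\sum_{i=1}^{B^l}y^{(l)}_i\ge c\,(1+\lambda)^l.
\]
Now use $k_i\ge y^{(l)}_i$, with $l=\lceil\log_Bm\rceil$ in the first inequality and $l=\lfloor\log_Bm\rfloor$ in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prefactor}]
Keep the term $m=n-1$ in Eq.~\eqref{eq:renewal} and apply Lemma~\ref{lem:kernel}.
\end{proof}

For the exact correlator we use the standard monotone coupling of binary chains; see, e.g., Ref.~\cite{Galves}. Let $\xi_2,\dots,\xi_N$ be independent and uniform on $[-1,1]$. Run two copies $x^\pm$ of the network, with outputs $o^\pm_n$, from $x^\pm_1=\pm1$. Set $x^\pm_n=1$ if $\xi_n\le\tanh o^\pm_n$, and $x^\pm_n=-1$ otherwise.

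\begin{lemma}[Correlation as disagreement]\label{lem:coupling}
For all $n\le N$, $x^+_n\ge x^-_n$ and $C_n=\beta\,P(x^+_n\ne x^-_n)$.
\end{lemma}

\begin{proof}
The ordering follows by induction from Eq.~\eqref{eq:kernel} and $k_m\ge0$. The copy $x^\pm$ has the law of $x$ given $x_1=\pm1$. Thus $\mathbb E[x_n\mid x_1]$ is an affine function of $x_1$ with slope $\frac12\mathbb E[x^+_n-x^-_n]=P(x^+_n\ne x^-_n)$. The covariance $C_n$ is this slope times $\mathrm{Var}(x_1)=\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Given the past, the two copies disagree at site $n$ with probability $\frac12(\tanh o^+_n-\tanh o^-_n)$. We have $o^+_n-o^-_n\ge2k_{n-1}$ and $|o^\pm_n|\le|b|+\varepsilon$. The mean value theorem and Lemma~\ref{lem:coupling} give the second inequality.

If the copies disagree at all of the sites $1,\dots,m$, then $o^\pm_{m+1}=b\pm S_m$. They then disagree at site $m+1$ with probability $f(S_m)$, where
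\[
f(S)=\tfrac12\left[\tanh(S+b)+\tanh(S-b)\right].
\]
This function is increasing, with $0<f(S)<1$ for $S>0$. By the two lemmas,
\[
C_n\ge\beta\prod_{m=1}^{n-1}f(S_m)\ge\beta\prod_{m=1}^{\infty}f\!\left(\tfrac12c\,m^\gamma\right)=:\kappa'.
\]
Finally, $1-\tanh t\le2e^{-2t}$ gives $1-f(S)\le2\cosh(2b)\,e^{-2S}$. Since $\sum_me^{-cm^\gamma}$ converges, the infinite product is positive.
\end{proof}

\end{document}
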